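# Exact Minimax Error Bounds for Strongly Monotone Variational Inequalities That Are Calm at the Solution

Claude

*Autonomous unpublished manuscript*

**Abstract** We determine the smallest error that can be guaranteed, uniformly in the dimension, after $N$ evaluations of the mapping of a strongly monotone variational inequality that is calm at its solution. If $\gamma$ is the modulus of strong monotonicity, $L>\gamma$ the calmness constant and $R$ a bound on the initial error, the answer is exactly $(1-\gamma^2/L^2)^{N/2}R$. The classical projection method attains it. No randomized, parallel or higher-order method does better, even for gradients of $C^\infty$ convex functions on polytopes. An exact formula also holds when $Lt$ is replaced by any continuous growth modulus $\omega(t)$ for which $\omega(t)^2-\gamma^2t^2$ is positive and nondecreasing on $t>0$. For deterministic methods and $L/\gamma\ge160$, we prove two further results. The quadratic dependence on $L/\gamma$ persists without constraints, and lower and upper error bounds with ratio $\theta>1$ cost $\Theta\big(1+(L/\gamma)^2\ln\frac{\theta^2}{\theta^2-1}\big)$ evaluations.

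**Keywords** Variational inequality, strong monotonicity, calmness, lower error bound, upper error bound, projection method, oracle complexity

**Mathematics Subject Classification (2020)** 47H05, 47J20, 65K15, 90C60.

## 1 Introduction

An error bound for a variational inequality (VI) turns computed values of the mapping into a guarantee on the distance to the unknown solution. Such bounds underlie stopping rules and convergence proofs; see [4, Chapters 6 and 12]. It is therefore natural to ask for the best guarantee that a given number of evaluations can provide.

Pang [12] bounded the error of a strongly monotone and Lipschitz continuous VI by a multiple of the natural residual. Khanh and Minh [8] sharpened this bound and added a lower one. They also observed that the proofs use the Lipschitz inequality only at the solution, so that *calmness* at that point suffices. Let $\gamma$ be the modulus of strong monotonicity, $L$ the calmness constant and $\kappa=L/\gamma$. Applied to the mapping divided by $L$, the bounds of [8] enclose the error within a factor $4\kappa$ after one evaluation. Two questions arise under the same hypotheses. How small an error can be guaranteed after $N$ evaluations? And how many evaluations are needed to bring the lower and upper error bounds together?

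Under Lipschitz continuity, extrapolation reduces the error by a fixed factor in $O(\kappa)$ evaluations [11], and this order is optimal [15]. Under calmness, the usual analysis of the projection method still applies, but it gives only $O(\kappa^2)$. A recent analysis of that method for mappings with Hölder continuous terms can be found in [1].

The closest earlier lower bound is due to Guille-Escuret, Goujaud, Ibrahim and Mitliagkas [6]. They proved that the factor $\sqrt{1-\kappa^{-2}}$ per step is optimal for unconstrained first-order minimization when *both* the monotonicity inequality and the Lipschitz inequality are imposed only at the solution. Their functions need not be convex, and this matters: with convexity, that unconstrained problem can be solved at the faster rate $1-\Omega(1/\kappa)$ (see [5] and Remark 3.2). Their theorem thus leaves open what monotonicity is worth for VIs. Exact minimax errors are known for some other classes, notably smooth strongly convex minimization [2] and fixed points of contractions [13].

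In this paper we answer the first question exactly and the second up to absolute constants.

- Theorem 3.1 gives the exact dimension-free minimax error for every $N$ and every admissible growth modulus at the solution (see Section 2). In the calm case it is $(1-\kappa^{-2})^{N/2}R$. The lower bound holds for $C^\infty$ strongly convex minimization over a polytope. It covers randomized and parallel methods that see all derivatives and know the polytope completely.
- Theorem 3.2 shows that, for $\kappa\ge160$, deterministic methods need on the order of $\kappa^2\ln(1/\varepsilon)$ evaluations to reach a small relative error $\varepsilon$, even without constraints.
- Theorem 3.3 gives computable lower and upper error bounds with ratio $O(1+\kappa/\sqrt N)$. For deterministic methods and $\kappa\ge160$, it also determines the order of the cost of every prescribed ratio.

The upper estimate in Theorem 3.1 is the classical one, with steps optimized as in [3]. For the lower estimates we use the chains of hidden directions of Nemirovski and Yudin [9, 10], local smoothing as in [7], and a successive reduction of the radius in the spirit of [6]. The obstacle is that the usual maximum of affine functions has a kink at its minimizer, which destroys calmness. We remove it in two ways. In Theorem 3.1, a polytope built from Reed–Solomon codewords allows each affine piece to be active only far enough from the solution, with no loss in the constants. In Theorem 3.2, a penalty of augmented Lagrangian type [14] switches the pieces off near the solution and preserves monotonicity.

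## 2 Preliminaries

Let $K\subset\mathbb R^n$ be nonempty, closed and convex, and let $P_K$ be the Euclidean projection onto $K$. Given a continuous mapping $F:K\to\mathbb R^n$, the problem $\mathrm{VI}(K,F)$ asks for $u^*\in K$ with
$$\langle F(u^*),u-u^*\rangle\ge0,\quad\forall u\in K. \tag{1}$$
We always assume that $F$ is *strongly monotone* with modulus $\gamma>0$:
$$\langle F(u)-F(v),u-v\rangle\ge\gamma\|u-v\|^2,\quad\forall u,v\in K. \tag{2}$$
Then (1) has exactly one solution [4, Theorem 2.3.3], and $u^*=P_K(u^*-\alpha F(u^*))$ for all $\alpha>0$.

A function $\omega:[0,\infty)\to[0,\infty)$ is called an *admissible modulus* if
$$\omega(t)^2=\gamma^2t^2+\sigma(t)^2,$$
where $\sigma$ is continuous and nondecreasing on $[0,\infty)$ and positive on $(0,\infty)$. We consider the growth condition
$$\|F(u)-F(u^*)\|\le\omega(\|u-u^*\|),\quad\forall u\in K. \tag{3}$$
For $\omega(t)=Lt$ with $L>\gamma$, this says that $F$ is *calm* at $u^*$ with constant $L$. In that case we write
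$$\kappa=L/\gamma,\qquad \rho=\sqrt{1-\kappa^{-2}}.$$
We denote by $\mathcal P(\gamma,\omega,R)$ the class of all triples $(K,F,u_0)$, in all dimensions, that satisfy (2), (3), $u_0\in K$ and $\|u_0-u^*\|\le R$.

A *method* knows $K$, $u_0$ and the parameters of the class, and may perform arbitrary computations. It learns about $F$ only through *evaluations* at points of $K$. An evaluation at $u$ returns the germ of $F$ at $u$. Thus it reveals $F(u)$ and all existing derivatives, and two mappings that agree near $u$ give the same answer. When $F=\nabla f$, the germ of $f$ may be returned too.

A method with *$N$ rounds of width $Q$* chooses, in each round, at most $Q$ evaluation points as a function of the earlier answers. It then returns a point $\hat u\in\mathbb R^n$. A *randomized* method may also use a random seed independent of the problem. A method with $N$ evaluations is one with $N$ rounds of width $1$. We regard a method as defined for all sequences of answers, extending it arbitrarily if necessary.

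**Remark 2.1**

a) By (2), $\|F(u)-F(u^*)\|\ge\gamma\|u-u^*\|$. The function $\sigma$ measures the growth allowed beyond this unavoidable amount.

b) For $L\ge\gamma$, $M>0$ and $\nu\ge0$, the functions $Lt+Mt^\nu$, $\sqrt{L^2t^2+M^2}$ and $Lt+M(\exp t-1)$ are admissible moduli.

c) The methods constructed below use only values of $F$ and projections. The richer model serves to strengthen the lower bounds.

## 3 Main results

**Theorem 3.1** *Let $\omega$ be an admissible modulus and $R>0$. Define*
$$r_0=R,\qquad r_{k+1}=r_k\sqrt{1-\frac{\gamma^2r_k^2}{\omega(r_k)^2}}. \tag{4}$$

a) *For every problem in $\mathcal P(\gamma,\omega,R)$, the projection method*
$$u_{k+1}=P_K(u_k-\alpha_kF(u_k)),\qquad \alpha_k=\frac{\gamma r_k^2}{\omega(r_k)^2}, \tag{5}$$
*satisfies $\|u_k-u^*\|\le r_k$ for all $k$.*

b) *Let $N,Q\ge1$ and $\varepsilon\in(0,1)$. There are a dimension $n$, a polytope $K\subset\mathbb R^n$ and finitely many $C^\infty$ strongly convex functions $f:\mathbb R^n\to\mathbb R$ with $(K,\nabla f,0)\in\mathcal P(\gamma,\omega,R)$ that have the following property. Every randomized method with $N$ rounds of width $Q$ satisfies, on at least one of these problems,*
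$$\mathbb P\big(\|\hat u-u^*\|\ge(1-\varepsilon)r_N\big)\ge1-\varepsilon.$$

*Consequently, with the infimum taken over all randomized methods with $N$ rounds of width $Q$,*
$$\inf\ \sup_{\mathcal P(\gamma,\omega,R)}\ \mathbb E\|\hat u-u^*\|=r_N.$$
*In the calm case, $r_N=\rho^NR$ and $\alpha_k=\gamma/L^2$.*

**Proof.** a) Suppose that $t:=\|u_k-u^*\|\le r_k$. Since $P_K$ is nonexpansive, (2) and (3) give
$$\begin{aligned}\|u_{k+1}-u^*\|^2&\le\|u_k-u^*-\alpha_k(F(u_k)-F(u^*))\|^2\\&\le(1-\alpha_k\gamma)^2t^2+\alpha_k^2\sigma(t)^2.\end{aligned}$$
The last expression is nondecreasing in $t$ and equals $r_{k+1}^2$ at $t=r_k$.

b) Dividing $F$ and $\omega$ by $\gamma$, we may assume that $\gamma=1$.

*Step 1. Parameters.* For $\xi\in(0,1)$, put
$$s_0=R,\qquad s_{k+1}=(1-\xi)\frac{s_k\sigma(s_k)}{\omega(s_k)}\quad(0\le k<N),\qquad s_{N+1}=0.$$
By continuity, $s_N\to r_N$ as $\xi\downarrow0$. Fix $\xi$ with $(1-\xi)s_N\ge(1-\varepsilon)r_N$. Let $w_k=(s_k^2-s_{k+1}^2)^{1/2}>0$ for $0\le k\le N$. For $k<N$ we have $w_k\ge s_k^2/\omega(s_k)$, and therefore
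$$\frac{s_k^2}{w_k}\le\omega(s_k),\qquad \frac{s_ks_{k+1}}{w_k}\le(1-\xi)\sigma(s_k). \tag{6}$$
Choose $\beta\in(0,1/2)$ so small that
$$\big((1-\xi)\sigma(s_k)+\beta\omega(s_k)\big)^2+4\beta s_k^2\le\sigma\big((1-2\beta)s_k\big)^2,\quad 0\le k<N. \tag{7}$$
This is possible because the inequalities are strict at $\beta=0$. Put
$$\delta=\frac{\beta^2}{6N},\qquad\tau=\delta s_N^2,\qquad\eta_k=\beta\Big(1-\frac kN\Big)s_k^2,$$
and choose a prime $p$ with
$$\frac{QN(N+1)}{p\delta}+\frac4{p\xi^2}\le\varepsilon. \tag{8}$$
In particular, $N/p\le\delta$.

*Step 2. The polytope.* Let $\mathbb F_p$ be the field with $p$ elements and $n=(N+1)p^2$. Index the coordinates of $\mathbb R^n$ by $\{0,\dots,N\}\times\mathbb F_p\times\mathbb F_p$. For $a=(a_0,\dots,a_N)\in\mathbb F_p^{N+1}$, let $e_j(a)$ have the entry $p^{-1/2}$ at the positions
$$(j,\ x,\ a_0x^j+a_1x^{j-1}+\dots+a_j),\quad x\in\mathbb F_p,$$
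and zeros elsewhere. The vectors $e_0(a),\dots,e_N(a)$ are orthonormal, and $e_j(a)$ depends only on $a_0,\dots,a_j$.

Two distinct polynomials of degree at most $j$ agree at no more than $j$ points. Hence
$$0\le\langle e_j(a),e_j(a')\rangle\le\delta\quad\text{if }(a_0,\dots,a_j)\ne(a'_0,\dots,a'_j).$$
If $a_j$ alone runs through $\mathbb F_p$, the resulting $p$ vectors $e_j(a)$ are orthonormal, and their inner products with any fixed $e_j(a')$ add up to $1$.

Define
$$z(a)=\sum_{j=0}^Nw_je_j(a),\qquad K=\operatorname{conv}\big(\{0\}\cup\{z(a):a\in\mathbb F_p^{N+1}\}\big).$$
Then $\|z(a)\|=R$. We suppress $a$ in the notation and put $\phi_j(u)=\langle u,e_j\rangle/w_j$. For every $u\in K$,
$$0\le\phi_j(u)\le1,\qquad \phi_j(u)\le\phi_k(u)+\delta\ \ (j>k),\qquad \frac1p\sum_{a_j\in\mathbb F_p}\phi_j(u)\le\frac1p. \tag{9}$$
Indeed, these inequalities are affine in $u$ and hold at $0$, so it suffices to check them at $u=z(a')$. There $\phi_j(u)=\langle e_j(a),e_j(a')\rangle$, which gives the first and the third. For the second, either $a$ and $a'$ agree up to index $k$, so that $\phi_k(u)=1$, or they do not, so that $\phi_j(u)\le\delta$.

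*Step 3. The functions.* For $0\le k\le N$, let
$$v_k=\sum_{j<k}w_je_j+\frac{s_k^2}{w_k}e_k,\qquad \ell_k(u)=\langle z-v_k,u\rangle+\eta_k(\beta-\phi_k(u)).$$
Note that $\ell_N=0$. Since $z-v_k=\sum_{j>k}w_je_j-(s_{k+1}^2/w_k)e_k$, we have
$$\langle z-v_k,u\rangle=\sum_{j>k}w_j^2(\phi_j(u)-\phi_k(u)),\qquad\|z-v_k\|=\frac{s_ks_{k+1}}{w_k}. \tag{10}$$
In particular, $\langle z-v_k,z\rangle=0$, and $\langle z-v_k,u\rangle\le\delta s_k^2$ on $K$ by (9).

Let $\zeta_0,\dots,\zeta_N$ be independent random variables with a common $C^\infty$ density supported in $[-\tau/2,\tau/2]$. Define
$$f_a^k(u)=\tfrac12\|u-z\|^2+\mathbb E\max_{0\le j\le k}\big(\ell_j(u)+\zeta_j\big),\qquad f_a=f_a^N.$$
The second term is a mollified maximum composed with an affine mapping, so it is convex and $C^\infty$. Thus $F=\nabla f_a$ satisfies (2) with $\gamma=1$. Moreover,
$$F(u)=\sum_{k=0}^N\lambda_k\,(u-z+\nabla\ell_k), \tag{11}$$
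where $\lambda_k$ is the probability that the index $k$ attains the maximum. Since $\ell_N=0$, the inequality $\lambda_k>0$ implies $\ell_k(u)\ge-\tau$.

*Step 4. The growth condition.* Let $u\in K$ and $y=u-z$, and suppose that $\lambda_k>0$ for some $k<N$. Then
$$\eta_k(\phi_k(u)-\beta)\le\tau+\delta s_k^2\le2\delta s_k^2.$$
As $\eta_k\ge\beta s_k^2/N$, this gives $\phi_k(u)\le4\beta/3$. By (9), $\phi_j(u)\le2\beta$ for all $j\ge k$. Hence
$$\|y\|^2\ge\sum_{j\ge k}w_j^2(1-\phi_j(u))^2\ge(1-2\beta)^2s_k^2. \tag{12}$$
On the other hand, (6), (9) and (10) yield
$$\langle\nabla\ell_k,y\rangle=\langle z-v_k,u\rangle+\eta_k(1-\phi_k(u))\le2\beta s_k^2,$$
$$\|\nabla\ell_k\|\le\|z-v_k\|+\eta_k/w_k\le(1-\xi)\sigma(s_k)+\beta\omega(s_k).$$
Combining these estimates with (7) and (12), we obtain
$$\|y+\nabla\ell_k\|^2\le\|y\|^2+\sigma((1-2\beta)s_k)^2\le\omega(\|y\|)^2.$$
The bound $\|y+\nabla\ell_N\|\le\omega(\|y\|)$ is trivial. By (11), $\|F(u)\|\le\omega(\|u-z\|)$ on $K$.

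At $u=z$, inequality (12) excludes $\lambda_k>0$ for every $k<N$. Thus $F(z)=0$, so $u^*=z$ and $(K,F,0)\in\mathcal P(1,\omega,R)$.

*Step 5. The information in an evaluation.* Cancelling the term $\langle z,u\rangle$ gives
$$f_a^k(u)=\tfrac12\|u\|^2+\tfrac12R^2+\mathbb E\max_{j\le k}\big(-\langle v_j,u\rangle+\eta_j(\beta-\phi_j(u))+\zeta_j\big).$$
Therefore $f_a^k$ depends only on $a_0,\dots,a_k$.

Let $k<N$, and suppose that $u\in K$ satisfies
$$\phi_j(u)\le\delta\quad\text{for all }j\ge k. \tag{13}$$
By (10), $\ell_k(u)\ge\beta\eta_k-2\delta s_k^2$, whereas $\ell_j(u)\le\beta\eta_j+\delta s_k^2$ for $j>k$. Since $\beta(\eta_k-\eta_j)\ge\beta^2s_k^2/N=6\delta s_k^2$, we get
$$\ell_k(u)-\ell_j(u)\ge3\delta s_k^2>\tau,\quad j>k.$$
Consequently, (13) implies that $f_a=f_a^k$ in a neighbourhood of $u$.

*Step 6. The lower bound.* Fix the seed of the method and choose $a$ uniformly at random. Consider an auxiliary run in which round $k+1$ is answered from $f_a^k$, for $k=0,\dots,N-1$.

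In this run, the points of round $k+1$ depend only on $a_0,\dots,a_{k-1}$. For such a point $u$ and any $j\ge k$, Markov's inequality and (9) give $\mathbb P(\phi_j(u)>\delta)\le1/(p\delta)$. Thus, outside an event of probability at most $QN(N+1)/(p\delta)$, every point of every round $k+1$ satisfies (13). In that case Step 5 and induction show that the auxiliary run coincides with the run on $f_a$.

The output $\tilde u$ of the auxiliary run does not depend on $a_N$. Fix $a_0,\dots,a_{N-1}$ and put $x=\tilde u-\sum_{j<N}w_je_j$, so that $\tilde u-z=x-s_Ne_N$. If $\|\tilde u-z\|<(1-\xi)s_N$, then
$$\|x\|\le2s_N\quad\text{and}\quad\langle x,e_N\rangle>\xi s_N.$$
The $p$ possible vectors $e_N$ are orthonormal. By Bessel's inequality, this happens for at most $4/\xi^2$ values of $a_N$.

In view of (8), the error of the true run is at least $(1-\xi)s_N\ge(1-\varepsilon)r_N$ with probability at least $1-\varepsilon$ over $a$. Averaging over the seed gives one $a$ for which b) holds. The minimax formula follows from a) and b) by letting $\varepsilon\downarrow0$. □

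**Remark 3.1**

a) In the calm case, the least number of evaluations that guarantees an error of at most $\varepsilon R$, where $0<\varepsilon<1$, is exactly
$$\left\lceil\frac{2\ln(1/\varepsilon)}{-\ln(1-\kappa^{-2})}\right\rceil.$$
There is no conflict with [11]. The mappings above are smooth, but their Lipschitz constants are not bounded by $L$.

b) In the calm case one may take $\xi=\varepsilon/(N+1)$ and $\beta=\rho^2\xi/10$. Indeed, after division by $\sigma(s_k)^2$, the left side of (7) is at most $1-0.5\xi$ and the right side is at least $1-0.4\xi$. For $\kappa\ge2$, the dimension is therefore bounded by a polynomial in $N$, $Q$ and $1/\varepsilon$. Some restriction on the dimension is necessary: for $n=1$, bisection gives the error $2^{-N}R$ without any growth condition.

c) Let $L\ge\gamma$ and $M>0$. Suppose that an evaluation at $u$ returns a random vector $G$ with conditional mean $F(u)$ and conditional second moment
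$$\mathbb E\|G-F(u^*)\|^2\le L^2\|u-u^*\|^2+M^2.$$
For $\omega(t)^2=L^2t^2+M^2$, the estimate in the proof of a) is affine and nondecreasing in $t^2$. Hence (5), with $G$ in place of $F(u_k)$, satisfies $\mathbb E\|u_N-u^*\|^2\le r_N^2$. The noiseless problems of b) belong to this class. So projected stochastic approximation has exactly the minimax mean square error under this second-moment condition.

**Remark 3.2** For gradient mappings, the constraints in Theorem 3.1 b) cannot be omitted. Let $K=\mathbb R^n$, let $F=\nabla f$ satisfy (2) and be calm at $u^*$ with constant $L$, and put $g=F(u)$. As in [5], convexity and calmness give
$$f(u)+\langle g,u^*+g/L-u\rangle\le f(u^*+g/L)\le f(u^*)+\frac{\|g\|^2}{2L}.$$
Hence $\|g\|^2\le2L\langle g,u-u^*\rangle$. A gradient step with $\alpha=1/(2L)$ then multiplies $\|u-u^*\|^2$ by at most $1-1/(2\kappa)$.

For general monotone mappings, removing the constraints gives no such gain.

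**Theorem 3.2** *Let $\kappa\ge160$, $m=\lfloor(\kappa/160)^2\rfloor$, $R>0$, $N\ge1$ and $n\ge2(N+m)$. Consider any deterministic method with $N$ evaluations, applied with $K=\mathbb R^n$ and $u_0=0$. There is a continuous mapping $F:\mathbb R^n\to\mathbb R^n$, strongly monotone with modulus $\gamma$ and calm with constant $L$ at its zero $u^*$, such that $\|u^*\|=R$ and*
$$\|\hat u-u^*\|\ge2^{-\lceil N/m\rceil}R.$$

The proof rests on a construction that we shall use again for Theorem 3.3. Let $m,B$ be any positive integers, $N=mB$, and $I_b=\{(b-1)m,\dots,bm-1\}$ for $1\le b\le B$. Let $e_0,\dots,e_N$ be orthonormal in $\mathbb R^n$. Given positive numbers $w_j,c,\tau$ and real numbers $h_j,M_k$, define, for $0\le k<N$,
$$z=\sum_{j=0}^Nw_je_j,\qquad v_k=\sum_{j<k}h_je_j+M_ke_k,\qquad\ell_k(u)=\langle z-v_k,u\rangle+2(N-k)\tau.$$
For $\lambda=(\lambda_0,\dots,\lambda_{N-1})$, define $X,Y\in\mathbb R^B$ and a penalty $\Pi$ by
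$$X_b=w_{bm}\sum_{k\in I_b}\lambda_k,\qquad Y_b=\max\{0,\ X_b+2\langle u-z,e_{bm}\rangle\},\qquad\Pi(u,\lambda)=\frac c2\|Y\|^2.$$
Let $\lambda(u)$ be the unique maximizer of
$$\sum_k\lambda_k\ell_k(u)-\Pi(u,\lambda)-\frac\tau2\|\lambda\|^2 \tag{14}$$
over $\Delta=\{\lambda\ge0:\sum_k\lambda_k\le1\}$. With $\lambda=\lambda(u)$, put
$$F(u)=u-z+\sum_k\lambda_k(z-v_k)+2c\sum_bY_be_{bm}. \tag{15}$$

**Lemma 3.1** *Assume that*

(i) *$\langle z-v_k,z\rangle\le-2N\tau$ for all $k<N$;*

(ii) *$\|\sum_k\lambda_k(z-v_k)\|\le c\|X\|$ for all $\lambda\ge0$;*

(iii) *whenever $k\in I_b$ and $u\perp e_k,\dots,e_N$, there is $i\in I_b$ with $i\le k$ and $\langle z-v_i,u\rangle\ge0$.*

*Then $F$ is continuous and strongly monotone with modulus $1$, and*
$$\|F(u)\|\le(1+9c)\|u-z\|,\quad\forall u\in\mathbb R^n.$$
*Moreover, let $k<N$ and $u\perp e_k,\dots,e_N$. The germ of $F$ at $u$ is determined by $e_0,\dots,e_k$, the numbers $m,N,\tau,h_j,M_j$, and those pairs $(c,w_{bm})$ for which $m\le bm\le k$.*

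**Proof.** Uniqueness of the maximizer and compactness of $\Delta$ show that $\lambda(\cdot)$, and hence $F$, is continuous. The function $\Pi$ is $C^1$ and jointly convex, and the last term of (15) is $\nabla_u\Pi$.

Let $\lambda=\lambda(u)$ and $\lambda'=\lambda(u')$. Adding the two optimality conditions for (14) gives
$$\Big\langle\sum_k(\lambda_k-\lambda'_k)(z-v_k),u-u'\Big\rangle\ge\langle\nabla_\lambda\Pi(u,\lambda)-\nabla_\lambda\Pi(u',\lambda'),\lambda-\lambda'\rangle.$$
Together with the monotonicity of the full gradient $\nabla\Pi$, this yields $\langle F(u)-F(u'),u-u'\rangle\ge\|u-u'\|^2$.

Next, put $t=\|u-z\|$ and $T_b=2\langle u-z,e_{bm}\rangle$, so that $\|T\|\le2t$. By (i), $\ell_k(z)\le0$. Testing the optimality condition at $0\in\Delta$ and using (ii), we get
$$c\langle Y,X\rangle\le\sum_k\lambda_k\ell_k(u)\le\Big\langle\sum_k\lambda_k(z-v_k),u-z\Big\rangle\le ct\|X\|.$$
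Since $Y\ge X+T$ and $X\ge0$, it follows that $\|X\|\le3t$. Then
$$\|Y\|^2=\langle Y,X+T\rangle\le3t^2+2t\|Y\|,$$
so $\|Y\|\le3t$. Now (15) and (ii) give $\|F(u)\|\le t+3ct+6ct$.

Finally, let $u\perp e_k,\dots,e_N$. If $bm>k$, then $X_b+T_b\le-w_{bm}$ for all $\lambda\in\Delta$. Hence $Y_b=0$ for all $\lambda\in\Delta$ and all $u'$ near $u$. For such $u'$, the penalty involves no variable from the block containing $k$ or from a later block.

For $j>k$, the vector $v_j-v_k$ lies in the span of $e_k,\dots,e_j$, so $\ell_k(u)-\ell_j(u)\ge2\tau$. Also $\ell_i(u)\ge2\tau$ for the index $i$ in (iii). At all $u'$ near $u$, these quantities exceed $\tau$. If $\lambda_j(u')>0$ for some $j>k$, moving a little weight from $j$ to $k$ would increase (14). If $\sum_j\lambda_j(u')<1$, increasing $\lambda_i$ would do so.

Thus $\lambda(u')$ is a probability vector supported in $\{0,\dots,k\}$. Among such vectors it is the unique maximizer of
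$$\sum_{j\le k}\lambda_j\big(2(N-j)\tau-\langle v_j,u'\rangle\big)-\frac c2\sum_{bm\le k}Y_b^2-\frac\tau2\|\lambda\|^2,$$
and
$$F(u')=u'-\sum_{j\le k}\lambda_jv_j+2c\sum_{bm\le k}Y_be_{bm}.$$
Since $\langle z,e_{bm}\rangle=w_{bm}$, these formulas contain only the stated data. □

**Proof of Theorem 3.2.** Put $B=\lceil N/m\rceil$. Adding idle evaluations, we may assume that $N=mB$ and $n\ge2N+2$. Set
$$w_{bm}=2^{-b}\quad(1\le b<B),\qquad w_N\in\{2^{-B},2^{1-B}\},$$
and $w_j=2^{-b}/\sqrt m$ for all remaining $j\in I_b$. Both values of $w_N$ are allowed because we shall need them later. Let
$$h_j=w_j,\qquad M_k=10\sqrt m\,2^{-b}\quad(k\in I_b),\qquad c=17\sqrt m.$$

For $k\in I_b$, summing geometric series gives
$$\sum_{j\ge k}w_j^2\le\Big(\frac43+\frac{16}3+3\Big)4^{-b}<10\cdot4^{-b}\le M_kw_k. \tag{16}$$
Since $z-v_k=\sum_{j\ge k}w_je_j-M_ke_k$, condition (i) holds for a sufficiently small $\tau$, the same for both values of $w_N$. Condition (iii) holds with $i=k$.

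To check (ii), put $x_b=2^{-b}\sum_{k\in I_b}\lambda_k\le X_b$. Then $\|\sum_k\lambda_kM_ke_k\|\le10\sqrt m\|x\|$. Group the indices $j$ by blocks, counting $N$ in the last one. By (16) and Young's convolution inequality,
$$\Big\|\sum_k\lambda_k\sum_{j\ge k}w_je_j\Big\|^2\le10\sum_b\Big(\sum_{b'\le b}2^{b'-b}x_{b'}\Big)^2\le40\|x\|^2.$$
As $10\sqrt m+\sqrt{40}\le c$, condition (ii) follows. By Lemma 3.1, $F$ vanishes at $z$ and is calm there with constant $1+9c\le160\sqrt m\le\kappa$.

The number $\|z\|$ does not depend on the choice of the orthonormal vectors. Replacing $F$ by $\gamma sF(\cdot/s)$, where $s=R/\|z\|$, reduces the theorem to the case $\gamma=1$ and $R=\|z\|$.

We now choose the vectors while the method runs. When it makes evaluation number $k+1$, take a unit vector $e_k$ orthogonal to $e_0,\dots,e_{k-1}$ and to all evaluation points so far, including the current one. Answer with the germ given by Lemma 3.1. At the end, take $e_N$ orthogonal to $e_0,\dots,e_{N-1}$, to all evaluation points and to $\hat u$. This is possible since $n\ge2N+2$.

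Evaluation point number $k+1$ is orthogonal to $e_k,\dots,e_N$, so all answers agree with the final mapping $F$. By (16), $\|z\|^2<5/2$. With $w_N=2^{1-B}$, we conclude that
$$\|\hat u-z\|\ge w_N\ge2^{-B}\|z\|.\qquad\square$$

We turn to two-sided bounds for the error of a given test vector. Let $\theta>1$. A *$\theta$-estimator* is a deterministic method that knows $K,u_0,\gamma,L$, but no bound $R$, and returns a number $E$ with
$$E\le\|u_0-u^*\|\le\theta E.$$
This must hold for every problem, in every dimension, that satisfies (2) and is calm at its solution with constant $L$. Let $N(\theta)$ be the least $N\ge1$ for which there is a $\theta$-estimator with $N$ evaluations.

**Theorem 3.3**

a) *Assume that $F$ satisfies (2) and is calm at $u^*$ with constant $L$. Given $u_0\in K$ and $N\ge1$, put*
$$u_{k+1}=P_K\Big(u_k-\frac{F(u_k)}{L\sqrt N}\Big),\qquad E_N=\max\Big\{\max_{k\le N}\|u_k-u_0\|,\ \Big(\sum_{k<N}\|u_{k+1}-u_k\|^2\Big)^{1/2}\Big\}.$$
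*Then*
$$\frac14E_N\le\|u_0-u^*\|\le\Big(2+\frac{3\kappa}{\sqrt N}\Big)E_N. \tag{17}$$

b) *Every $\theta$-estimator with $N\ge1$ evaluations satisfies $\theta\ge\kappa/(43\sqrt N)$.*

c) *There are absolute constants $C_1,C_2>0$ such that, for all $\kappa\ge160$ and $\theta>1$,*
$$C_1\Big(1+\kappa^2\ln\frac{\theta^2}{\theta^2-1}\Big)\le N(\theta)\le C_2\Big(1+\kappa^2\ln\frac{\theta^2}{\theta^2-1}\Big).$$

*The lower bounds in* b) *and* c) *hold already for unconstrained problems.*

**Proof.** a) Write $\alpha=1/(L\sqrt N)$, $t_k=\|u_k-u^*\|$, $D=t_0$, $d_k=\|u_{k+1}-u_k\|$ and $V^2=\sum_{k<N}d_k^2$. Nonexpansiveness of $P_K$ gives $t_{k+1}^2\le(1+1/N)t_k^2$. Hence $t_k\le\frac53D$ for $k\le N$.

As in [8, 12], we add the projection inequality at $u^*$ to $\alpha$ times inequality (1) at $u_{k+1}$. This gives
$$t_k^2-t_{k+1}^2-d_k^2\ge2\alpha\langle F(u_k)-F(u^*),u_{k+1}-u^*\rangle\ge2\alpha\gamma t_k^2-2\alpha Lt_kd_k.$$
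Summing over $k$ and using $\alpha L\sum_kd_k\le V$, we obtain
$$V^2+2\alpha\gamma\sum_{k<N}t_k^2\le D^2-t_N^2+\frac{10}3DV. \tag{18}$$
Thus $V\le4D$. Since also $\|u_k-u_0\|\le\frac83D$, the first inequality of (17) holds.

For the second, note that $t_k^2\ge D^2-2DE_N$ for $k\le N$. Then (18) yields
$$\frac{2\sqrt N}\kappa(D^2-2DE_N)\le2DE_N+\frac{10}3DE_N\le6DE_N,$$
which is the required estimate.

b) We may assume that $\gamma=1$ and $\kappa>43\sqrt N$. Apply Lemma 3.1 with a single block, that is, with $B=1$ and $m=N$. For $t\in[10/\kappa,\ 1/(3\sqrt N)]$, take
$$v_k=e_k,\qquad z=2t^2\sum_{j<N}e_j+te_N,\qquad c=1/t.$$
Then $t^2\le\|z\|^2<2t^2=\langle v_k,z\rangle$. This gives (i) for small $\tau$. It also gives $\|z-v_k\|\le1$, and hence (ii).

For (iii), let $u\perp e_k,\dots,e_N$, and choose $i\le k$ minimizing $\langle u,e_i\rangle$. Then $\langle u,e_i\rangle\le0$, and
$$\langle z-v_i,u\rangle\ge(2kt^2-1)\langle u,e_i\rangle\ge0.$$
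The calmness constant is at most $1+9/t\le10/t\le\kappa$.

Use the same $\tau$ for the two endpoint values of $t$, and choose the vectors $e_k$ as in the proof of Theorem 3.2. Since there is only one block, Lemma 3.1 shows that the answers do not depend on $t$. The estimator therefore returns the same number for both problems. With $u_0=0$, comparison of the two values of $\|z\|$ gives
$$\theta\ge\frac{1/(3\sqrt N)}{10\sqrt2/\kappa}\ge\frac\kappa{43\sqrt N}.$$

c) Put $\Lambda=\ln\frac{\theta^2}{\theta^2-1}$, and note that $\Lambda\ge\theta^{-2}$.

If $\theta\ge16$, then (17) provides a $\theta$-estimator with $\lceil(24\kappa/\theta)^2\rceil$ evaluations. If $\theta<16$, use the projection method with step $\gamma/L^2$. Theorem 3.1 a) gives
$$\frac{\|u_N-u_0\|}{1+\rho^N}\le\|u_0-u^*\|\le\frac{\|u_N-u_0\|}{1-\rho^N}.$$
The ratio of these bounds is at most $\theta$ once $N\ge2\kappa^2\ln\frac{\theta+1}{\theta-1}$. Here $\ln\frac{\theta+1}{\theta-1}\le\Lambda+\ln4$ and $\Lambda\ge1/256$. This proves the upper estimate.

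For the lower estimate, consider a $\theta$-estimator with $N\ge1$ evaluations. If $\Lambda<5$, then $\theta^{-2}=1-\exp(-\Lambda)\ge\Lambda/6$, and b) gives $N\ge\kappa^2\Lambda/(6\cdot43^2)$.

If $\Lambda\ge5$, use the two problems from the proof of Theorem 3.2, with $m=\lfloor(\kappa/160)^2\rfloor$ and $B=\lceil N/m\rceil$. They differ only in the last weight, so they give the same answers by Lemma 3.1. The squared norms of their solutions are less than $5/2$ and differ by $3\cdot4^{-B}$. Hence $\theta^2\ge1+4^{-B}$, and
$$\Lambda\le\ln(1+4^B)\le\ln8+\frac Nm\ln4.$$
It follows that $N\ge m\Lambda/3$. Since $m\ge\frac12(\kappa/160)^2$ and $N\ge1$, the proof is complete. □

**Remark 3.3** The number $E_1=\|u_0-P_K(u_0-F(u_0)/L)\|$ is the natural residual of $F/L$. For $N=1$, inequality (17) therefore reduces, up to absolute constants, to the bounds of [8, Theorem 3.1] for that mapping. Parts a) and b) show that the best attainable ratio between the upper and lower error bounds has order $1+\kappa/\sqrt N$.

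## 4 Conclusions

For strongly monotone VIs with an admissible growth modulus at the solution, the best dimension-free error guarantee after $N$ evaluations is given by (4), and the projection method attains it for all $N$ at once. In particular, calmness can replace Lipschitz continuity in one-evaluation error bounds, but it raises the cost of solving the problem from order $\kappa$ to order $\kappa^2$ per digit. For deterministic methods and $\kappa\ge160$, the order $\kappa^2$ is also needed without constraints, and even for estimating the error within a fixed factor. We have not determined the exact minimax error when $K=\mathbb R^n$, or when $F$ is Lipschitz continuous with constant $L$.
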